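# Two limits on root-n consistent backfitting for semiparametric additive modelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Opsomer and Ruppert (1999) stated that undersmoothed local linear backfitting is $\sqrt n$-consistent for the parametric part of a semiparametric additive model. Their statement covers any number $D$ of nonparametric terms and any design density that is continuous and positive on a compact support. For the usual nonnegative, continuous, compactly supported kernels, we show that it fails for every $D\ge2$, and we give two examples with a dummy regressor.

The first is a uniform design on a compact planar set. For every pair of bandwidths $h_d\propto n^{r_d}$ with $-1<r_d<0$, there is a sequence of sample sizes along which, with probability tending to one, all smoothing windows are well filled, the backfitting equations have a unique solution, and the estimation error exceeds any given power of $n$.

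The second is the uniform design on a slightly sheared cube, with bandwidths of a common order $n^r$, $-1<r<0$. There the algorithm yields a $\sqrt n$-consistent limit for all twice continuously differentiable components and all dummy regressors with $1/4\le P(X=1|Z)\le 3/4$ exactly when $-1/D<r\le-1/4$. This range is empty for $D\ge4$.

Key Words: local linear regression, undersmoothing, inconsistency, curse of dimensionality, partially linear model.

## 1 Introduction

Additive models replace a multivariate regression function by a sum of univariate ones, which can be fitted in turn by the *backfitting algorithm* (Buja *et al.* (1989), Hastie and Tibshirani (1990)). When one covariate enters linearly, the result is the *semiparametric additive model*

$$Y=\beta X+\sum_{d=1}^D m_d(Z_d)+\varepsilon. \tag{1}$$

A typical use is to estimate the effect $\beta$ of a treatment indicator $X$ while adjusting for $Z=(Z_1,\dots,Z_D)$.

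For $D=1$, Rice (1986) and Speckman (1988) found that the amount of smoothing suited to $m_1$ leaves a bias larger than $n^{-1/2}$ in the backfitting estimator of $\beta$. Opsomer and Ruppert (1999), OR in what follows, proposed to keep the estimator and reduce the bandwidth. Their Theorem 2.2 asserts $\sqrt n$-consistency for any $D$ when the bandwidths are proportional to $n^r$ with $-1<r<-1/4$.

The general theory of backfitting needs more than OR assume. Buja *et al.* (1989) and Ansley and Kohn (1994) proved convergence for symmetric shrinking smoothers, but local linear smoothers are not symmetric. Opsomer and Ruppert (1997) treated two local polynomial smoothers under a near-independence condition. Xia (2009) studied two local constant smoothers without that condition, and conjectured that convergence under weak conditions extends to local polynomials and more terms. Smooth backfitting (Mammen *et al.* (1999)) is a different estimator, which Yu *et al.* (2011) applied to model (1). On the negative side, Nielsen and Sperlich (2005) reported poor behavior of classical backfitting in simulations with strongly correlated covariates, and Seifert and Gasser (1996) described the instability of a single local polynomial fit in sparse regions.

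In this article we show that undersmoothing is not enough once there are two nonparametric terms. We give a design satisfying the assumptions of OR on which the exact solution of the backfitting equations is inconsistent for all bandwidths $h_d\propto n^{r_d}$, $-1<r_d<0$. We then find the exact range of common exponents $r$ for which the algorithm works on a convex support arbitrarily close to the unit cube. It requires $nh^D\to\infty$, as a full $D$-dimensional smoother does. To our knowledge, neither kind of failure for $\hat\beta$ has appeared in the literature.

Section 2 treats one nonparametric term (Section 2.1), the planar example (Section 2.2) and the sheared cube (Section 2.3). Section 3 gives the consequences for bandwidth selection, and Section 4 discusses the scope of the results. The proofs are collected in the Appendix.

## 2 Asymptotic Properties

### 2.1 The Estimator and a Simple Case

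We observe $n$ independent copies of $(Y,X,Z)$ from (1). Here $X\in\{0,1\}$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$, with $\sigma>0$. Write $\boldsymbol Y$ and $\boldsymbol X$ for the data vectors, and put $x=\boldsymbol X-\bar X\mathbf 1$.

The local linear smoother matrix $S_d$ is defined by $(S_dy)_i=\ell(Z_{di})$, where the line $\ell$ minimizes

$$\sum_{j}K\Big(\frac{Z_{dj}-Z_{di}}{h_d}\Big)\{y_j-\ell(Z_{dj})\}^2 .$$

All minimizers agree at $Z_{di}$, even if the window contains no other observation. With $S_d^*=(I-\mathbf 1\mathbf 1^T/n)S_d$, the backfitting equations are

$$\hat\beta=\frac{x^T(\boldsymbol Y-\sum_d\hat m_d)}{x^Tx},\qquad \hat m_d=S_d^*\Big(\boldsymbol Y-x\hat\beta-\sum_{k\ne d}\hat m_k\Big),\quad d=1,\dots,D. \tag{2}$$

The algorithm starts from $\hat m_d=0$ and cycles through (2) in the order written, producing $\hat\beta^{(0)},\hat\beta^{(1)},\dots$. If the last $D$ equations are nonsingular, let $W$ be the matrix taking $\boldsymbol Y-x\hat\beta$ to $\sum_d\hat m_d$. If also $x^T(I-W)x\neq0$, then (2) has a unique solution, and

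$$\hat\beta=\frac{x^T(I-W)\boldsymbol Y}{x^T(I-W)x},\qquad \operatorname{var}(\hat\beta|\boldsymbol X,\boldsymbol Z)=\frac{\sigma^2\|(I-W)^Tx\|^2}{\{x^T(I-W)x\}^2}. \tag{3}$$

We use the following assumptions, which imply those of OR.

(AS.I) $K$ is a symmetric, continuous probability density. It is positive on $(-1,1)$, zero elsewhere, and continuously differentiable on $(0,1)$.

(AS.II) $Z$ has a compactly supported density whose restriction to the support is continuous and positive.

(AS.III) $h_d\propto n^{r_d}$ with $-1<r_d<0$.

(AS.IV) Each $m_d''$ is continuous and bounded on an interval containing the support of $Z_d$.

Continuity in (AS.II) has to be understood on the support, here and in OR, since otherwise no density would qualify. The Epanechnikov, biweight, tricube and triangular kernels satisfy (AS.I). Assumptions (AS.I), (AS.III) and (AS.IV) are in force throughout.

As a benchmark, we record that the design does not matter when there is one nonparametric term.

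**Proposition 2.1** *Let $D=1$ and $\mathrm E\operatorname{var}(X|Z)>0$. For every distribution of $Z$, the estimator (3) satisfies $\hat\beta-\beta=O_p(n^{-1/2}+h_1^2)$.*

### 2.2 Inconsistency with Two Nonparametric Terms

Put
$$N_1=2,\qquad N_{k+1}=N_k^3,\qquad s_k=2^{-N_k},\qquad \delta_k=2^{-N_k^2}.$$
Form a tree by attaching to a root $0$, for each $k\ge1$, two paths of $N_k^3$ edges. One path is called positive and the other negative, and together they form *stage $k$*.

On the first axis let $I_0=[0,1]$, and give each other vertex $a$ of stage $k$ an interval $I_a$ of length $s_k$. On the second axis give each edge $e$ of stage $k$ two intervals $J_e,J_e'$ of length $s_k$. These lie above $1$ for positive paths and below $0$ for negative paths. Each interval of stage $k$ is at distance at least $s_k$ from $[0,1]$ and from every other interval on its axis. Since $\sum_kN_k^3s_k<\infty$, all of them can be placed in a bounded set.

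Let $\Omega$ be the closure of the union of $[0,1]^2$ and the following rectangles, taken over all edges $e=\{a,b\}$ with $b$ nearer the root:

1. The rectangles $I_a\times J_e$ and $I_b\times J_e$.
2. If $b\ne0$, a *comb*. Cut $J_e'$ into periods of length $4\delta_k$. In each period take three *teeth* of length $\omega\delta_k$, centered at the midpoint and at distance $2\delta_k/3$ on either side. Include the products of $I_b$ with the middle teeth and of $I_a$ with the outer teeth.

The constant $\omega\in(0,1/4)$ depends only on $K$ and is fixed in the proof.

Let $Z$ be uniform on $\Omega$, so that (AS.II) holds. Let $X=1$ if $Z_2>1$, let $X=0$ if $Z_2<0$, and let $X$ be an independent fair coin otherwise. Then $\mathrm E(X|Z)$ extends to a smooth function of $Z_2$, and $\mathrm E\operatorname{var}(X|Z)=1/(4|\Omega|)>0$.

**Theorem 2.1** *For this design and any bandwidths satisfying (AS.III), there are a constant $c>0$ and a sequence of sample sizes along which the following hold with probability tending to one.*

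*(i) Every window centered at an observation contains at least $n^{1+r_d-o(1)}$ observations in coordinate $d$, for $d=1,2$.*

*(ii) The equations (2) have a unique solution.*

*(iii) $\operatorname{var}(\hat\beta|\boldsymbol X,\boldsymbol Z)\ge\exp\{c(\log n)^{3/2}\}$.*

*Along this sequence, $P(|\hat\beta-\beta|>n^A)\to1$ for every $A$, whatever $m_1$ and $m_2$ are.*

The mechanism is the asymmetry of $S_2$. When $h_2$ is close to $\delta_k$, the fit on a middle tooth borrows from the outer teeth, while the fit on an outer tooth borrows almost nothing. Alternating the two smoothers therefore acts like a random walk on the tree that drifts away from the root. A drift produced by alternating two operations is familiar from Parrondo's paradox (Harmer and Abbott (1999)). Here it amplifies noise at the ends of the paths exponentially.

### 2.3 A Sharp Threshold on a Convex Support

Let $U_1,\dots,U_D$ be independent and uniform on $[0,1]$, with average $\bar U$. For $0<\rho<1$ put

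$$Z_d=(1-\rho)U_d+\rho\bar U,\qquad d=1,\dots,D. \tag{4}$$

Then $Z$ is uniform on a parallelepiped, which tends to the unit cube as $\rho\to0$. Again (AS.II) holds.

**Theorem 2.2** *Let $D\ge2$, let $Z$ follow (4), let $1/4\le P(X=1|Z)\le3/4$, and let $r_1=\dots=r_D=r$. There are constants $\lambda>1$ and $\rho_0>0$, depending only on $K$ and $D$, with the following properties.*

*(i) For every $\rho\in(0,1)$, the probability that*
$$\limsup_{t\to\infty}|\hat\beta^{(t)}|^{1/t}\ge\lambda$$
*tends to one if $r<-1/D$, and has a positive lower limit if $r=-1/D$.*

*(ii) If $\rho\le\rho_0$ and $r>-1/D$, then with probability tending to one the algorithm converges to the unique solution of (2). Moreover, $\hat\beta-\beta=O_p(n^{-1/2}+n^{2r})$.*

*(iii) In case (ii), take $P(X=1|Z)=(1+2Z_1)/4$, $m_1(z)=z^3$ and $m_2=\dots=m_D=0$. Then for some $c>0$, $|\mathrm E(\hat\beta-\beta|\boldsymbol X,\boldsymbol Z)|\ge cn^{2r}$ with probability tending to one.*

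Near the vertex at the origin, all $D$ marginal densities vanish together. When $nh^D\to0$, small sets of observations there share windows only with one another, and some of these sets have an unstable mode that reaches $\hat\beta^{(t)}$.

## 3 Consequences for Bandwidth Selection

Theorem 2.2 determines which bandwidth rates can be used on the sheared cube.

**Corollary 3.1** *In the setting of Theorem 2.2, let $\rho\le\rho_0$. The algorithm converges with probability tending to one to a $\sqrt n$-consistent limit, for all permitted $X$ and $m_d$, if and only if*
$$-1/D<r\le-1/4 .$$
*Such an $r$ exists only for $D\le3$. For $D\ge4$, every exponent that gives convergence with probability tending to one leaves, in the example of part (iii), a bias of larger order than $n^{-2/D}$.*

The bandwidth selector of OR evaluates the variance in (3) with $W^Tx$ replaced by $Wx$. In the planar example this substitution hides the entire effect.

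**Corollary 3.2** *Along the sequence of Theorem 2.1,*
$$n\,\frac{\sigma^2\|(I-W)x\|^2}{\{x^T(I-W)x\}^2}\ \xrightarrow{p}\ \frac{\sigma^2}{\mathrm E\operatorname{var}(X|Z)} .$$

The approximate formula thus returns a variance of order $1/n$, while the true conditional variance exceeds every power of $n$.

## 4 Discussion

Both examples are limits of the method, not of the model. A series estimator in the manner of Donald and Newey (1994) remains $\sqrt n$-consistent on both designs. Indeed, let $\Pi$ project onto additive piecewise linear functions with about $\sqrt n$ equal pieces per coordinate. Then $\|(I-\Pi)\boldsymbol X\|^2\ge n\,\mathrm E\operatorname{var}(X|Z)-o_p(n)$, and the uniform approximation error is $O(1/n)$.

In both examples the marginal densities are not bounded away from zero, which (AS.II) permits. The examples do not contradict results for densities bounded above and below on a rectangle.

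The two theorems have different scopes. Theorem 2.1 concerns the exact solution and involves no sparse windows, so neither a direct solver nor a rule for sparse windows removes the failure. It holds along a subsequence, and we make no claim about data-driven bandwidths. Theorem 2.2 holds along the full sequence of sample sizes on a very simple design. It concerns the unmodified iteration, and we have not studied trimming or early stopping.

## A Appendix: Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one.

**Lemma A.1** *Let $S$ be the local linear smoother with bandwidth $h$ on arbitrary points $z_1,\dots,z_n$. Let $\nu$ be the number of occupied bins $[jh/2,(j+1)h/2)$. With $C$ depending only on $K$,*
$$\sum_jS_{ij}^2\le CS_{ii},\quad \|S\|\le C,\quad \|S\|_F^2\le C\nu,\quad \|(I-S)m\|\le Ch^2\sqrt n\,\sup|m''| .$$
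*If the last norm is restricted to a union of bins, $n$ may be replaced by the number of points within $h$ of that union.*

**Proof:** Put $K_{ij}=K((z_j-z_i)/h)$. The fit at $z_i$ is an orthogonal projection for the weights $K_{ij}$. Computing the norm of the functional $y\mapsto(Sy)_i$ gives

$$\sum_{j:K_{ij}>0}\frac{S_{ij}^2}{K_{ij}}=\frac{S_{ii}}{K(0)}=\max_{\ell\text{ linear}}\frac{\ell(z_i)^2}{\sum_jK_{ij}\ell(z_j)^2}, \tag{5}$$

and the first bound follows. Within a bin the $K_{ij}$ are bounded below. By (5), $S_{ii}$ is therefore at most $C$ times the leverage of $z_i$ in the ordinary straight line fit to its bin. These leverages sum to at most 2.

Hence the rows belonging to one bin have total squared norm at most $C$, and they involve at most five bins. This bounds $\|S\|$ and $\|S\|_F$. For the last claims, subtract from $m$ a tangent line in each bin and use the fact that $S$ reproduces lines. ■

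**Proof of Proposition 2.1:** Let $g$ be the vector of values of $\mathrm E(X|Z)$. Since $Z$ is tight and $nh_1\to\infty$, we have $\nu=o_p(n)$. So $\|S_1(\boldsymbol X-g)\|^2=O_p(\|S_1\|_F^2)=o_p(n)$. Approximating $\mathrm E(X|Z)$ in $L_2$ by smooth functions of compact support and applying Lemma A.1 gives $\|(I-S_1)g\|^2=o_p(n)$. Hence

$$\|S_1\boldsymbol X-g\|^2=o_p(n), \tag{6}$$

and $x^T(I-S_1)x/n\to\mathrm E\operatorname{var}(X|Z)$ in probability. By the lemma, $x^T(I-S_1)(m_1+\varepsilon)=O_p(nh_1^2+\sqrt n)$. ■

**Proof of Theorem 2.1 and Corollary 3.2:** Let $n=n_k$ be the least sample size for which $h_2\le\delta_k$. Then $h_2/\delta_k\to1$ and $\log n\asymp N_k^2$.

*Step 1: the sample.* The stages after $k$ have total area $O(N_{k+1}^32^{-N_{k+1}})=o(1/n)$. Whp they contain no observation, and we discard them. There remain $n^{o(1)}$ vertices, and $s_k=n^{-o(1)}$. Call the observations with $Z_1\in I_a$ *group $a$*. Whp each group has size $n_a\ge n^{1-o(1)}$. For large $k$, $S_1$ is block diagonal over groups, and $S_2$ is block diagonal over $[0,1]$ and the intervals $J_e,J_e'$.

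Cut the remaining support of $Z_d$ into intervals with lengths between $\omega h_d/4$ and $\omega h_d$. Each third of such a piece has expected count at least $n^{1+r_d-o(1)}$. By Chernoff's bound, whp all these counts equal $1+o(1)$ times their means. This proves (i).

If $z$ lies in a piece and $u,u'$ lie in its two outer thirds, then $\ell(z)^2\le C\{\ell(u)^2+\ell(u')^2\}$ for every line $\ell$. So (5) gives $\max_i(S_2)_{ii}\le n^{-c}$, and by Lemma A.1 every row of $S_2$ has norm at most $n^{-c}$.

*Step 2: replacing $S_1$ by group means.* Let $G$ be the matrix whose columns are the group indicators $\mathbf 1_a$. Let $P$ be the orthogonal projection onto their span, and put $E=(S_1-P)S_2$. A subscript $a$ selects the rows in group $a$.

Condition on the group labels, on all $Z_{2i}$ and $X_i$, and on the unordered values of $Z_1$ in each group. The block of $S_1-P$ on group $a$ is then $Q^TAQ$, where $Q$ is a uniform permutation matrix and $A$ is fixed. Moreover $A\mathbf 1=0$, $\|A\|\le C$ and $\|A\|_F^2\le C/h_1$. If $y$ is determined by the conditioning variables, then
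$$\mathrm E\|\{(S_1-P)y\}_a\|^2\le\|A\|_F^2\,\|\{(I-P)y\}_a\|^2/(n_a-1).$$
By Markov's inequality, whp

$$\|\{(S_1-P)y\}_a\|\le n^{-c}\|\{(I-P)y\}_a\|\quad\text{for all }a. \tag{7}$$

We next use Corollary 10.3 of Mackey *et al.* (2014). Let $(H_{ij})_{i,j\le N}$ be Hermitian matrices of order $q$ with $\sum_{ij}H_{ij}=0$ and $\|H_{ij}\|\le R$. Put $v=N^{-1}\|\sum_{ij}H_{ij}^2\|$. For a uniform permutation $\varsigma$ and an absolute constant $C$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum_iH_{i\varsigma(i)}\Big)\ge t\Big\}\le q\exp\Big\{-\frac{t^2}{C(v+Rt)}\Big\}.$$

Let $H_{ij}$ be the Hermitian dilation of the product of column $j$ of $A$ and row $i$ of $(S_2)_a$. These matrices sum to zero because $A\mathbf 1=0$. Also $q\le2n$, $R\le n^{-c}$ and $v\le C(h_1^{-1}+h_2^{-1})/n_a\le n^{-c}$. Hence whp

$$\max_a\|E_a\|\le n^{-c}. \tag{8}$$

*Step 3: the drift.* Put $L=G^T(I-S_2)G/n$ and $\alpha_{ab}=\mathbf 1_a^TS_2\mathbf 1_b/n$. Writing $b\sim a$ for adjacency in the tree, we have exactly
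$$(L\gamma)_a=\sum_{b\sim a}\alpha_{ab}(\gamma_a-\gamma_b).$$

For $e=\{a,b\}$, let $\alpha^\circ_{ab}$ be the part of $\alpha_{ab}$ coming from $J_e$. On $J_e$ the labels are independent draws from $\{a,b\}$, independent of $Z_2$. Smoothing the centered labels gives a vector of expected squared norm at most $C/h_2$. So whp, uniformly over edges,

$$\alpha^\circ_{ab}=\frac{|I_a||I_b||J_e|}{(|I_a|+|I_b|)\,|\Omega|}\{1+o(1)\}. \tag{9}$$

The leading factor is symmetric in $a,b$ and is at least $n^{-o(1)}$. Combs of earlier stages contribute nothing to $\alpha_{ab}$, because their teeth are more than $h_2$ apart.

Now consider a comb of stage $k$, with $b$ nearer the root. For three equal point masses at $-2/3,0,2/3$ and bandwidth one, smooth the indicator of the two outer points. At the middle point, symmetry gives the value
$$\tau=\frac{2K(2/3)}{K(0)+2K(2/3)} .$$
At an outer point the window contains only two locations, so the value is 1. These local fits are nonsingular and hence continuous in the design. We can therefore fix $\omega$ so small that, whp, $S_2\mathbf 1_a$ is within $\tau/10$ of $\tau$ on all middle teeth and within $\tau/10$ of 1 on all outer teeth.

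The middle and outer parts of the comb have areas $\omega s_k^2/4$ and $\omega s_k^2/2$. In units of $s_k^2/(2|\Omega|)$, this gives
$$|\alpha_{ba}-1-\tau\omega/2|\le\tau\omega/20+o(1),\qquad|\alpha_{ab}-1|\le\tau\omega/10+o(1).$$

Define weights on the tree by $\pi_0=1$ and $\pi_a\alpha_{ab}=\pi_b\alpha_{ba}$. Adjacent weights differ by a factor of at most 2. Across each comb of stage $k$, the weight grows outwards by a factor of at least $\kappa=1+\tau\omega/4$. Earlier paths have at most $N_k$ edges, so $\min_a\pi_a\ge2^{-N_k}=n^{-o(1)}$.

*Step 4: solving the equations.* Let $a^+$ be the union of group $a$ and its neighbors, and put
$$\|v\|_\pi=\max_a\frac{\pi_a\|v_a\|}{\sqrt n},\qquad [v]_\pi=\max_a\min_{t\in\mathbb R}\frac{\pi_a\|(v-t\mathbf 1)_{a^+}\|}{\sqrt n}.$$
The second is a norm on vectors modulo constants. The rows of $I-S_2$ and $E$ in group $a$ involve only $a^+$ and annihilate constants. Together with (8) and Step 3, this gives

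$$\begin{gathered}\|(I-S_2)v\|_\pi\le C[v]_\pi,\qquad\|Ev\|_\pi\le n^{-c}[v]_\pi,\\ [v]_\pi+\|S_2v\|_\pi+n^{-1/2}\|v\|\le n^{o(1)}\|v\|_\pi .\end{gathered}\tag{10}$$

Let $\mu_a=n_a/n$, and consider the equation $L\gamma+t\mu=\phi$ in $(\gamma,t)$. Multiply row $a$ by $\pi_a$. Sum first over all vertices, and then over the side $T$ of an edge $\{a,b\}$ that contains $a$. The equation is seen to be equivalent to

$$t=\frac{\pi^T\phi}{\pi^T\mu},\qquad \pi_a\alpha_{ab}(\gamma_a-\gamma_b)=\sum_{a'\in T}\pi_{a'}(\phi_{a'}-t\mu_{a'})\quad\text{for every edge}. \tag{11}$$

So $\gamma$ exists, is unique modulo constants, and satisfies $[G\gamma]_\pi\le n^{o(1)}\sum_a\pi_a|\phi_a|$.

Any solution of $(I-PS_2)v+t\mathbf 1=f$ has the form $v=f+G\gamma$, and the equation then reads $L\gamma+t\mu=G^TS_2f/n$. Hence it has a solution, unique modulo constants in $v$, with

$$[v]_\pi\le n^{o(1)}\|f\|_\pi. \tag{12}$$

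Now suppose that $\hat m_1=S_1^*(y-\hat m_2)$ and $\hat m_2=S_2^*(y-\hat m_1)$. Then $v=y-\hat m_1$ satisfies $(I-S_1S_2)v+t\mathbf 1=(I-S_1)y$ for some $t$. Equivalently,

$$(I-PS_2)v+t\mathbf 1=(I-P)y-(S_1-P)y+Ev. \tag{13}$$

By (10) and (12), this is a fixed point equation for a contraction in $[\cdot]_\pi$. For $y=0$ it forces $v$ to be constant, so that $\hat m_1=\hat m_2=0$. Therefore $W$ exists, and $(I-W)y$ equals $(I-S_2)v$ up to a constant vector.

Let $v_0$ solve (13) with the last two terms deleted. Then

$$v_0=y+G\gamma,\qquad L\gamma+t\mu=-G^T(I-S_2)y/n. \tag{14}$$

If $y$ satisfies (7) and $\|(I-P)y\|_\pi\le n^{o(1)}$, then (10) and (12) give

$$\|(I-S_2)(v-v_0)\|\le n^{1/2-c}. \tag{15}$$

*Step 5: the denominator.* Take $y=\boldsymbol X$. This vector is constant on every group except the root, so $\|(I-P)\boldsymbol X\|_\pi\le1$ and (15) applies.

Let $V_i=X_i-1/2$ on the unit square and $V_i=0$ elsewhere. Then $(I-S_2)\boldsymbol X=V-S_2V$, and $\|S_2V\|^2=O_p(1/h_2)$. The right side of the second equation in (14) is supported at the root, and it is $O_p(n^{-1/2})$ because $\|S_2\|\le C$. By (11), $[G\gamma]_\pi\le n^{-c}$ whp.

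Since $(I-W)x$ has mean zero, it follows that $\|(I-W)x-V\|=o_p(\sqrt n)$. Both $x^T(I-W)x/n$ and $\|(I-W)x\|^2/n$ thus converge in probability to $1/(4|\Omega|)$. This proves (ii) and Corollary 3.2.

*Step 6: the numerator.* For each path of stage $k$, let $e=\{a,b\}$ be its last edge and $a$ its end vertex. Let $y_\pm$ be the indicator of the observations in $I_a\times J_e$, where the sign is that of the path. By (9) and $\pi_b\le\pi_a/\kappa$,
$$\Delta_\pm:=\pi^TG^T(I-S_2)y_\pm/n=\pi_a\alpha^\circ_{ab}-\pi_b\alpha^\circ_{ba}\ge\pi_an^{-o(1)} .$$
Take $y=y_+/\Delta_+-y_-/\Delta_-$. This vector depends only on the labels and the $Z_{2i}$, and
$$\|y\|_\pi\le n^{o(1)},\qquad\|y\|\le n^{1/2+o(1)}\kappa^{-N_k^3}.$$

By (11), $t=0$ in (14), so $u=(I-S_2)v_0$ sums to zero on every group. Therefore $x^Tu$ is the sum of $X_iu_i$ over the root group. On the unit square $u=0$. For a neighbor $a$ of the root, $u$ sums to $n\alpha_{0a}(\gamma_0-\gamma_a)$ over $I_0\times J_{\{0,a\}}$. By (11), this sum is $n$ for the positive path of stage $k$ and zero for all earlier paths. On negative paths $X=0$.

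Hence $x^Tu=n$, and (15) gives $x^T(I-W)y=n\{1+o(1)\}$. It follows that
$$\|(I-W)^Tx\|\ge\frac{|x^T(I-W)y|}{\|y\|}\ge n^{1/2-o(1)}\kappa^{N_k^3}.$$
Since $N_k^3\asymp(\log n)^{3/2}$, statement (iii) follows from (3) and Step 5. The last assertion holds because $\hat\beta$ is conditionally normal. ■

**Proof of Theorem 2.2:** Put $h=n^r$, and define
$$\beta(\zeta)=\sum_{t\ge0}\hat\beta^{(t)}\zeta^t,\qquad M_d=\sum_{t\ge0}\hat m_d^{(t+1)}\zeta^t,\qquad y=\frac{\boldsymbol Y}{1-\zeta}-x\beta(\zeta).$$
The smoothing steps become

$$M_d=S_d^*\Big(y-\sum_{k<d}M_k-\zeta\sum_{k>d}M_k\Big). \tag{16}$$

This system is triangular at $\zeta=0$. So for an arbitrary input $y$ it gives $\sum_dM_d=W(\zeta)y$, with $W(\zeta)$ a rational matrix. The step for $\beta$ then yields

$$\beta(\zeta)=\frac{x^T\{I-\zeta W(\zeta)\}\boldsymbol Y}{(1-\zeta)F(\zeta)},\qquad F(\zeta)=x^T\{I-\zeta W(\zeta)\}x. \tag{17}$$

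*Part (i).* Replacing $S_d^*$ by $S_d$ changes the iterates $\hat m_d^{(t)}$ only by constants and leaves $\hat\beta^{(t)}$ unchanged. We make this replacement, and measure positions in coordinate $d$ in units of $h_d$.

*Step 1: four points.* Let $S$ be the smoother on the points $-u,0,B,u$, numbered 1 to 4, where $u=2/3$ and $B>0$ is small. The window of point 4 contains points 2, 3 and 4. Row 4 of $I-S$ is therefore a multiple of the contrast $(0,u-B,-u,B)$. Weighted least squares gives
$$1-S_{44}=qB^2,\qquad S_{43}=quB,\qquad q\to\frac{K(u)}{2u^2K(0)}\quad\text{as }B\to0 .$$
As $B\to0$, rows 2 and 3 of $S$ both tend to $(K(u),K(0),K(0),K(u))/\{2K(0)+2K(u)\}$, and row 1 tends to $(1,0,0,0)$.

For small $B$, the block $H$ of $S$ on $\{3,4\}$ thus has positive entries, and
$$\det(I-H)=qB\{(1-S_{33})B-uS_{34}\}<0 .$$
Its Perron eigenvalue $\lambda_B$ is simple, exceeds 1, and tends to 1 as $B\to0$. Extend its positive right and left eigenvectors by zeros to $v,w\in\mathbb R^4$, with $v_4=1$. Then $v_3=S_{34}/(\lambda_B-S_{33})$ has a positive limit, so $(Sv)_1+(Sv)_2>0$ for small $B$. The function $\lambda_B$ is continuously differentiable and is not constant on any interval $(0,B_0)$. Fix a small $B$ at which its derivative is nonzero.

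Let $\Theta_0=\operatorname{diag}(0,0,1,1)$. The matrix $S\Theta_0$ has the simple eigenvalue $\lambda_B$, with right eigenvector $Sv$ and left eigenvector $w$. Also $w^T(I-S)e_4=(1-\lambda_B)w_4\ne0$. Hence

$$(e_1+e_2)^T(I-\zeta S\Theta_0)^{-1}(I-S)e_4 \tag{18}$$

has a simple pole at $1/\lambda_B$. Fix $\lambda\in(1,\lambda_B)$.

*Step 2: an unstable configuration.* Place four *core* observations with $X=1$ in coordinate 1, as in Step 1. For each $j\in\{1,2\}$ and each $d\ge2$, add $2N$ new *leaves* with $X=0$. In coordinate $d$, put them at offsets $\pm\eta/N,\pm2\eta/N,\dots,\pm\eta$ from core point $j$. Apart from these clusters, every observation is alone in its window in every coordinate. A smoothing step in which an observation is alone sets its residual to zero.

Consider one cluster in a coordinate $d\ge2$, with smoother $S'$. Let $e_0$ indicate its core point, and put $Q=I-e_0e_0^T$. The leaves have residual zero just before step $d$, so their input to that step is the previous value of $\hat m_d$. On this cluster, $M_d$ therefore equals the input at the core point multiplied by
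$$(I-\zeta S'Q)^{-1}S'e_0 .$$
As $\eta\to0$, $S'$ tends to the hat matrix of an ordinary straight line fit. With $l=1/(2N+1)$, the displayed vector then tends to $l\mathbf 1/\{1-\zeta(1-l)\}$, uniformly on $|\zeta|\le1/\lambda$. Also $\mathbf 1^T(I-S')\to0$.

Put $\xi=y-M_1$ on the core. Solving (16) for $d\ge2$ gives $\sum_{d\ge2}M_d=\Theta\xi$ there, with $\Theta=\operatorname{diag}(\theta_1,\theta_2,1,1)$. Taking $N$ large and then $\eta$ small makes $\theta_1(\zeta)$ and $\theta_2(\zeta)$ holomorphic and as small as we please on $|\zeta|\le1/\lambda$. The equation for $d=1$ becomes

$$\xi=(I-\zeta S\Theta)^{-1}(I-S)y_{\rm core}. \tag{19}$$

The residual $\{I-W(\zeta)\}y$ vanishes outside the two clusters in coordinate $D$. At core point $j\in\{1,2\}$ it equals $(1-\theta_j)\xi_j$. Its sum over the cluster of $j$ is $\chi_j\xi_j$, where $\chi_j(\zeta)\to0$ uniformly as $\eta\to0$. Thus, on the configuration,

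$$x^T\{I-W(\zeta)\}y=\sum_{j=1}^2(1-\theta_j-\bar X\chi_j)\,\xi_j. \tag{20}$$

For $y=e_4$, this is a small perturbation of (18). By the implicit function theorem, we can fix $N$, $\eta$ and a small open box $\mathcal O$ of within-cluster offsets such that, throughout $\mathcal O$:

- $\det(I-\zeta S\Theta)$ has a simple zero $p$ near $1/\lambda_B$, with $0<|p|<1/\lambda$ and $\partial p/\partial B\ne0$;
- for $y=e_4$ and every $\bar X\in[0,1]$, the function (20) has a pole at $p$.

*Step 3: one copy forces divergence.* Call a set of observations a *copy* if it realizes this configuration, with offsets in $\mathcal O$, and is more than one unit from all other observations in every coordinate. Then $W(\zeta)$ is block diagonal over the copy and its complement.

Since $x$ is constant on the core, (19) gives $\xi=0$ for $y=x$, so $W(\zeta)x=x$ on the copy. Thus $F$ does not depend on the positions within the copy.

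Fix a tuple of indices, and condition on $\boldsymbol X$ and on all the other $Z_i$. On the event that the tuple is a copy, $F$ is a fixed rational function with $F(0)>0$. The level sets of $p$ are Lebesgue null because $\partial p/\partial B\neq0$. So almost surely $p$ is not a pole of $F$.

In (17), the coefficient of the response at core point 4 therefore has a pole at $p$. The same is true of $\beta(\zeta)$ for all but at most one value of that response. Its radius of convergence is then less than $1/\lambda$. As there are finitely many tuples, the event in (i) holds almost surely whenever a copy exists.

*Step 4: copies exist.* Let $r\le-1/D$, and put $\Lambda=A(nh)^{-1/(D-1)}\ge Ah$ for a large constant $A$. With $b=\rho/(1-\rho)$, the box $[b\Lambda,(b+1)\Lambda]^D$ lies in the support of $Z$ for large $n$. The marginal densities are $O(z^{D-1})$, and hence at most $C/(nh)$ on $[0,(b+2)\Lambda]$. Let $T$ count the copies in the box.

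A copy has $k=4+4N(D-1)$ observations. Its $kD$ coordinates consist of $k-1$ offsets and $k(D-1)+1$ cluster locations, singletons included. The admissible tuples therefore have volume at least $ch^{k-1}\Lambda^{k(D-1)+1}$. Each is isolated from the rest of the sample with probability at least $(1-C/n)^n$. Hence
$$\mathrm ET\ge cn^kh^{k-1}\Lambda^{k(D-1)+1}\ge c\Lambda/h .$$

Let $T_{(i)}$ be the count after deleting observation $i$. Distinct copies are separated in every coordinate, so $|T-T_{(i)}|\le2D+1$. The difference is zero unless some coordinate of $Z_i$ lies in $[0,(b+2)\Lambda]$, which has probability at most $C\Lambda/(nh)$. The inequality of Efron and Stein (1981) gives
$$\operatorname{var}T\le\sum_i\mathrm E(T-T_{(i)})^2\le C\Lambda/h .$$
Thus $P(T>0)\ge(\mathrm ET)^2/\mathrm ET^2\ge1/(1+Ch/\Lambda)$. This is bounded away from zero, and it tends to one if $r<-1/D$.

*Parts (ii) and (iii).* We return to the centered smoothers and assume $\rho<1/4$. Constants multiplying powers of $\rho$ depend only on $K$ and $D$.

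*Step 5: weak dependence.* We show that the maximal correlation of $Z_1$ and $Z_2$ is at most $C\rho^{1/4}$. Put $b=\rho/D$, $a=1-\rho+b$ and $\Delta(z)=\min(z,1-z)$. Let $H_j$ be the distribution function of a sum of $j$ independent uniforms. The marginal density is $f(z)=a^{-1}H_{D-1}(\Delta(z)/b)$. Given $Z_2=z$, the density of $U_1$ is at most
$$\frac{H_{D-2}(\Delta(z)/b)}{H_{D-1}(\Delta(z)/b)}\le C\max\{1,\rho/\Delta(z)\}.$$

Let $V=\Delta^{-1/2}$. Since $\Delta(Z_1)\ge a\Delta(U_1)$,
$$\mathrm E\{V(Z_1)|Z_2=z\}\le C\max\{1,\rho/\Delta(z)\}^{1/2}.$$
This is at most $CV(z)$ everywhere, and at most $C\rho^{1/2}V(z)$ on $\mathcal E=\{\Delta<\rho\}$. By the Cauchy–Schwarz inequality and exchangeability,

$$\mathrm E\big[1_{\mathcal E}(Z_2)\,\mathrm E\{\phi(Z_1)|Z_2\}^2\big]\le C\rho^{1/2}\,\mathrm E\frac{V(Z_2)\phi^2(Z_1)}{V(Z_1)}\le C\rho^{1/2}\,\mathrm E\phi^2 . \tag{21}$$

Given $U_3,\dots,U_D$, the map $(U_1,U_2)\mapsto(Z_1,Z_2)$ is affine with determinant $a^2-b^2$, and it moves each coordinate by at most $\rho$. Its image thus covers $[\rho,1-\rho]^2$. On that square, the joint density is $a^2/(a^2-b^2)$ times the product of the marginals.

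For centered $\phi,\psi$ of unit variance, the square therefore contributes at most $CP(Z_1\in\mathcal E)\le C\rho$ to $|\mathrm E\phi(Z_1)\psi(Z_2)|$. By (21), its complement contributes at most $C\rho^{1/4}$.

*Step 6: products of smoothers.* Divide $[0,1]$ into $q=\lceil h^{-1}\log n\rceil$ equal cells. Let $p_i$ and $p_{ij}$ be the cell probabilities for one and two coordinates, and mark sample proportions with hats. Since $f\asymp\Delta^{D-1}$ and $r>-1/D$, we have $\sum_i1/p_i=O(q^D\log q)=o(n)$. Consequently
$$\mathrm E\sum_i\Big(\frac{\hat p_i}{p_i}-1\Big)^2+\mathrm E\sum_{ij}\frac{(\hat p_{ij}-p_{ij})^2}{p_ip_j}\le\frac2n\sum_i\frac1{p_i}\to0 .$$

Let $\Pi_d$ project onto vectors that are constant on the cells of $Z_d$, and let $\Pi_0$ project onto constants. For $d\ne k$, $\|\Pi_d(I-\Pi_0)\Pi_k\|$ is the norm of the matrix with entries $(\hat p_{ij}-\hat p_i\hat p_j)/(\hat p_i\hat p_j)^{1/2}$. By the last display and Step 5, it is at most $C\rho^{1/4}+o_p(1)$.

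Put $\nu(z)=nP(|Z_d-z|\le2h_d)$. Since $f\asymp\Delta^{D-1}$, the values of $\nu$ at points within $O(h)$ of each other are comparable. Together with the cell counts, this shape of $f$ also shows that whp the matrix
$$\sum_jK(u_j)(1,u_j)^T(1,u_j),\qquad u_j=(Z_{dj}-z)/h_d,$$
has both eigenvalues of order $\nu(z)$, uniformly in $z\in[0,1]$.

In the formula for $(S_d)_{ij}$, move the two arguments $Z_{di},Z_{dj}$ to the midpoints of their cells. By the uniform continuity of $K$, the entry changes by $o(1)/\nu(Z_{di})$, and it stays zero if $|Z_{di}-Z_{dj}|>2h_d$. The absolute row and column sums of the change are $o(1)$, so $\|S_d-\Pi_dS_d\Pi_d\|=o_p(1)$. With Lemma A.1, whp

$$\|S_d^*S_k^*\|\le C\rho^{1/4},\qquad d\ne k. \tag{22}$$

*Step 7: convergence and rate.* Write (16) as $(I+\mathcal N)M=(S_d^*y)_{d\le D}$. Every block of $\mathcal N^2$ is a sum of scalar multiples of the products in (22), and $(I+\mathcal N)^{-1}=(I-\mathcal N^2)^{-1}(I-\mathcal N)$. For small $\rho$ and $|\zeta|\le2$, it follows that
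$$\|(I+\mathcal N)^{-1}\|\le C,\qquad\Big\|W(\zeta)-\sum_dS_d^*\Big\|\le C\rho^{1/4}.$$

Let $g=\mathrm E(X|Z)$ and $g_d=\mathrm E(X|Z_d)$. By (6), $x^TS_d^*x/n\to\operatorname{var}g_d$ in probability. The identity $\sum_d\operatorname{var}g_d=\operatorname{cov}(g,\sum_dg_d)$ and Step 5 give $\sum_d\operatorname{var}g_d\le(1+C\rho^{1/4})\operatorname{var}g$. Also $\operatorname{var}X-\operatorname{var}g\ge3/16$. So for small enough $\rho_0$, whp
$$n/8\le|F(\zeta)|\le Cn\qquad\text{for }|\zeta|\le1 .$$

Thus (2) has a unique solution. Moreover, $(1-\zeta)\beta(\zeta)$ and $(1-\zeta)M_d(\zeta)$ are holomorphic on a neighborhood of the closed unit disc, so the iterates converge to that solution. By (3), the conditional variance is $O_p(1/n)$.

Center each vector $m_d$, and let $\epsilon_d$ be the error in component $d$ when the additive fit is applied to $\sum_dm_d$. Then

$$\epsilon_d+S_d^*\sum_{k\ne d}\epsilon_k=(I-\Pi_0)(S_d-I)m_d. \tag{23}$$

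By Lemma A.1, $\|\epsilon_d\|=O_p(h^2\sqrt n)$. The conditional bias is $-x^T\epsilon/F(1)$ with $\epsilon=\sum_d\epsilon_d$. This proves (ii).

*Step 8: the bias is attained.* In the example of (iii), let $\tilde z$ be the centered vector of the $Z_{1i}$. The vector $\epsilon$ has mean zero and depends only on $\boldsymbol Z$, so $x^T\epsilon=\tilde z^T\epsilon/2+O_p(h^2\sqrt n)$. By (23),
$$\tilde z^T\epsilon=\tilde z^T(S_1-I)m_1+\tilde z^T(I-S_1)\sum_{k\ge2}\epsilon_k .$$

Uniformly on compact subintervals of $(0,1)$, the cell counts give, within each window,
$$(S_1)_{ij}=\frac{K((Z_{1j}-Z_{1i})/h_1)+o_p(1)}{nh_1f(Z_{1i})}.$$
Riemann sums then give $(S_1^T\tilde z)_i=\tilde z_i+o_p(1)$ and $\{(S_1-I)m_1\}_i=3\mu_2h_1^2\{Z_{1i}+o_p(1)\}$, where $\mu_2=\int u^2K(u)\,du$. By the local bounds of Lemma A.1, the observations outside the subinterval contribute an arbitrarily small multiple of $nh^2$ as the subinterval grows. Therefore
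$$x^T\epsilon=nh_1^2\{\tfrac32\mu_2\operatorname{var}Z_1+o_p(1)\},$$
and (iii) follows from $|F(1)|\le Cn$. ■
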